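# Slow Convergence of ISTA with the Piece-wise Exponential Penalty and Its Exact Worst-Case Rate for Two Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Zhou and Lin computed the proximal operator of the piece-wise exponential penalty $\lambda(1-e^{-|x|/\sigma})$ and used it in the iterative shrinkage and thresholding algorithm (ISTA). Their convergence guarantee excludes underdetermined systems and gives no rate. We study how far it can be improved within their range of step sizes. ISTA converges for every sensing matrix. If the limit is second-order stationary, the error after $l$ steps decays either linearly or with exact order $1/l$. Without this assumption, no dimension-free power rate exists. For two measurements and $n\ge3$ unknowns, the slowest rate over all data and initial points is exactly $l^{-1/(2n-3)}$. For $m$ measurements with $7\le m\le n$, and any step size below $\sigma^2/\lambda$, we construct data on which ISTA started at zero converges with exact order $l^{-1/N}$, where $N=\lfloor (m+5)/4\rfloor^2-2$.

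## I. Introduction

Proximal algorithms reduce a problem with a separable penalty to scalar subproblems. Once these are solved, the cost depends on the number of iterations. For nonconvex problems, this number is usually estimated through the Kurdyka–Łojasiewicz (KL) inequality [1]–[3], whose exponent must be found for each model.

This paper concerns least squares with the piece-wise exponential (PiE) penalty,
$$F(x)=\tfrac12\|Ax-b\|^2+\lambda P_\sigma(x),\qquad P_\sigma(x)=\sum_{i=1}^n\big(1-e^{-|x_i|/\sigma}\big),$$
where $A\in\mathbb R^{m\times n}$ and $\lambda,\sigma>0$. Correcting a formula in [4], Liu, Zhou and Lin [5] determined the proximal operator of PiE and studied the iteration
$$x^{l+1}\in{\rm Prox}_{\mu\lambda P_\sigma}\big(x^l-\mu A^\top(Ax^l-b)\big),\qquad 0<\mu<\mu_{\max}:=\frac{2}{\nu_{\max}+\lambda/\sigma^2}.\tag{1}$$
Here $\nu_{\max}$ and $\nu_{\min}$ denote the extreme eigenvalues of $A^\top A$. They deduce convergence from [6] when $\lambda/\sigma^2\le\nu_{\min}$. This condition always fails when $m<n$.

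More is known for other penalties. Least squares with the $\ell_1$, SCAD or MCP penalty has KL exponent $1/2$ for all data [7], which yields linear rates. For the $\ell_p$ penalty, convergence to a local minimizer is linear [8]. The linear rates and sharp exponents for smooth concave penalties in [9]–[11] assume a nondegenerate Hessian. Polynomials can have exponents very close to one [12], but they do not have the form of $F$. We know of no earlier sharp rate for (1) at degenerate points.

We show that every sequence (1) converges to a stationary point $x^*$, and we prove three results on $\|x^l-x^*\|$.

- If $x^*$ is second-order stationary, the error decays linearly or with exact order $1/l$ (Theorem II.6). The KL exponent alone does not give this bound (Remark II.7).
- If $m=2$ and $n\ge3$, the error is always $O(l^{-1/(2n-3)})$. Suitable data and initial points attain this order (Theorem III.3).
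- If $\mu<\sigma^2/\lambda$ and $7\le m\le n$, suitable data give order $l^{-1/N}$ from $x^0=0$, with $N$ about $m^2/16$ (Theorem III.5). At the size $128\times256$ used in [5], this order is $l^{-1/1087}$.

Several ideas come from earlier work. Boundedness follows from a theorem of Meshulam [13]. The sign of the fourth derivative of a penalty is used in [8]. The comparison of radial and full derivatives along arcs follows Kurdyka, Mostowski and Parusiński [15]. Lemma III.4 adapts the polynomial evaluation scheme of Paterson and Stockmeyer [16].

Section II proves convergence and the two-rate alternative, and gives a criterion for slow convergence. Section III contains the lower bounds. Section IV concludes.

## II. Convergence of ISTA with PiE

Replacing $(x,A,b,\mu)$ by $(x/\sigma,\ \sigma A/\sqrt\lambda,\ b/\sqrt\lambda,\ \mu\lambda/\sigma^2)$, we assume $\lambda=\sigma=1$ in all lemmas, examples and proofs. Positive constants $c,C$ may depend on the data and on the sequence. We write $u_l\asymp v_l$ if $cv_l\le u_l\le Cv_l$ for large $l$. Linear convergence means an error $O(\gamma^l)$ with $\gamma<1$.

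Let $Q=A^\top A$ and $\Delta^l=x^{l+1}-x^l$. Optimality in (1) gives
$$w^{l+1}:=(Q-\mu^{-1}I)\Delta^l\in\partial F(x^{l+1}).$$
Since $P_1+\frac12\|\cdot\|^2$ is convex, it also gives
$$F(x^l)-F(x^{l+1})\ge(\mu^{-1}-\mu_{\max}^{-1})\|\Delta^l\|^2\ge c\|w^{l+1}\|^2.\tag{2}$$

We say that $F$ has *KL exponent* $\theta$ at $x^*$ if $\|w\|\ge c(F(x)-F(x^*))^\theta$ whenever $x$ is near $x^*$, $F(x)>F(x^*)$ and $w\in\partial F(x)$. Since $F$ is continuous and subanalytic, the following known result applies.

**Lemma II.1** ([1]–[3]). The function $F$ has some KL exponent $\theta<1$ at each stationary point. A bounded sequence satisfying (2) has $\sum_l\|\Delta^l\|<\infty$ and converges to a stationary point $x^*$. If $1-1/p$ is a KL exponent at $x^*$, with $p>2$, then
$$\|x^l-x^*\|=O(l^{-1/(p-2)}),\qquad F(x^l)-F(x^*)=O(l^{-p/(p-2)}).$$

Boundedness needs an argument, because $F$ is not coercive when $m<n$.

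**Lemma II.2.** Every sequence (1) converges to a stationary point of $F$.

*Proof.* Consider maps $(1-\beta)I+\beta\Pi$, where $\Pi$ projects onto one of finitely many affine subspaces of $\mathbb R^n$ and $0\le\beta\le\bar\beta<2$. Meshulam's theorem [13], as stated in [14, Fact 1.1], says that any sequence generated by such maps is bounded.

Let $A=\sum_j s_ju_jv_j^\top$ be a singular value decomposition with $s_j>0$. The gradient step is a composition of such maps for the hyperplanes $v_j^\top x=u_j^\top b/s_j$, with $\beta=\mu s_j^2<2$. The proximal step multiplies each coordinate by a number in $[0,1]$, so it is a composition of such maps for the coordinate hyperplanes. Hence the sequence is bounded, and Lemma II.1 applies. $\square$

Fix a stationary point $x^*$ and let $\pi=A^\top(b-Ax^*)$. After changing signs of coordinates, we have $\pi\ge0$ and $x^*\ge0$. Put
$$d_i=e^{-x_i^*},\qquad D={\rm diag}(d),\qquad H=Q-D,\qquad E=\mu^{-1}I-D.$$
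The critical cone $\mathcal K$ consists of the vectors $h$ such that $h_i=0$ if $\pi_i<d_i$, and $h_i\ge0$ if $x_i^*=0$. For small $h\in\mathcal K$, the difference $F(x^*+h)-F(x^*)$ equals
$$g(h):=\tfrac12h^\top Hh+\sum_i d_i\psi(h_i),\qquad \psi(s):=1-e^{-s}-s+\tfrac{s^2}{2}=\tfrac{s^3}{6}-\tfrac{s^4}{24}+\cdots.\tag{3}$$
The point $x^*$ is *second-order stationary* if $h^\top Hh\ge0$ on $\mathcal K$. Every local minimizer has this property.

Any symmetric matrix $B$ satisfies $|h^\top Bh|\le C\|Bh\|^2$. Applying this to the principal submatrices of $H$, we obtain
$$|g(h)|\le C\big(\|\nabla_Jg(h)\|^2+\|h\|^3\big)\quad\text{for small $h$ supported in $J$}.\tag{4}$$

**Example II.3.** Let $m=n=1$ and $A=b=1$. The hypothesis of [5] holds, and $0$ is the unique minimizer. If $x^0>0$, the iterates stay positive and satisfy
$$(1-\mu)(x^l-x^{l+1})=\mu\big(e^{-x^{l+1}}-1+x^{l+1}\big).$$
Hence $lx^l\to2(1-\mu)/\mu$. Linear convergence therefore fails even in the convex regime.

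### A. Rates at second-order stationary points

In this subsection the limit $x^*$ is second-order stationary. Since $3\psi(s)-s\psi'(s)=s^4/24+O(s^5)$, we have
$$\langle\nabla g(h),h\rangle\le3g(h)\quad\text{for small }h\in\mathcal K.\tag{5}$$

**Lemma II.4.** For each $M>0$ there is $c>0$ with the following property. If $h\in\mathcal K$ has support $J$, $\|h\|\le c$ and $g(h)>0$, then
$$\|\nabla_Jg(h)\|\ge\min\{c\,g(h)^{2/3},\ Mg(h)/\|h\|\}.$$

*Proof.* Otherwise, for some $J$, the origin lies in the closure of the semianalytic set of pairs $(h,\epsilon)$ with $h\in\mathcal K$, ${\rm supp}\,h=J$, $g>0$ and
$$\|\nabla_Jg\|^3<\epsilon g^2,\qquad \|h\|\,\|\nabla_Jg\|<Mg.$$
The curve selection lemma gives an analytic curve $(h(s),\epsilon(s))$ that starts at the origin and lies in this set for small $s>0$. Let $i,j,k$ be the vanishing orders of $h$, $\nabla_Jg$ and $g$ along it.

The two inequalities give $3j>2k$ and $i+j\ge k$. Since $s\dot h=ih+O(s^{i+1})$, (5) yields
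$$s\dot g=i\langle\nabla g,h\rangle+O(s^{k+1})\le3ig+O(s^{k+1}).$$
Thus $k\le3i$. The identity $\dot g=\langle\nabla_Jg,\dot h\rangle$ gives $k\ge i+j$. Hence $3j\le2k$, a contradiction. $\square$

Write
$$h^l=x^l-x^*,\qquad g_l=F(x^l)-F(x^*),\qquad S_l=\sum_{j\ge l}g_j.$$
By Lemma II.1, $S_l=O(l^{-\delta})$ for some $\delta>0$.

If $x_i^l\ne0$, then $w_i^l=(Qh^l)_i-\pi_i+{\rm sign}(x_i^l)e^{-|x_i^l|}$. Since $w^l\to0$, for large $l$ we have
$$h^l\in\mathcal K,\qquad w_i^l=\partial_ig(h^l)\ \text{ if }x_i^l\ne0,\qquad w_i^l\le\partial_ig(h^l)\ \text{ if }x_i^l=0,\ \pi_i=1.\tag{6}$$

**Lemma II.5.** For large $l$, $\|h^l\|^2\le CS_l$.

*Proof.* If $\pi_i=d_i$, the $i$th unit vector lies in $\mathcal K$, so $d_i\le Q_{ii}\le\nu_{\max}$. As $d_i\le1$, this gives $\mu d_i<1$. Thus $E$ is positive definite on the span of $\mathcal K$.

Let $\rho_l=\sup_{j\ge l}\|h^j\|$. By (6),
$$\langle h^l,w^{l+1}\rangle\le\langle h^l,\nabla g(h^{l+1})\rangle=\langle h^l,\nabla g(h^l)+H\Delta^l\rangle+O(\rho_l^2\|\Delta^l\|).$$
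Substituting $w^{l+1}=(H-E)\Delta^l$ and using (5), we get
$$\|h^l\|_E^2-\|h^{l+1}\|_E^2\le-2\langle h^l,E\Delta^l\rangle\le6g_l+C\rho_l^2\|\Delta^l\|.$$
Sum from any index $j\ge l$ to infinity and take the supremum over $j$. This gives
$$c\rho_l^2\le6S_l+C\rho_l^2\sum_{j\ge l}\|\Delta^j\|.$$
The last sum tends to zero, which proves the claim. $\square$

**Theorem II.6.** Suppose that the limit $x^*$ of a sequence (1) is second-order stationary. Then either the convergence is linear, or
$$\|x^l-x^*\|\asymp l^{-1}\qquad\text{and}\qquad F(x^l)-F(x^*)\asymp l^{-3}.$$

*Proof.* If some $g_l$ vanishes, the sequence is eventually constant by (2). Otherwise put $u_l=g_l/S_l$ and $\phi_l=g_l/S_l^{3/2}$, so that $S_{l+1}=(1-u_l)S_l$.

We first show that $\phi_l$ is bounded away from zero. Fix $M>2+1/\delta$. By (2), (6) and Lemmas II.4 and II.5, there is $\epsilon>0$ such that, for large $l$,
$$\phi_{l+1}\le2\epsilon\quad\Longrightarrow\quad g_l-g_{l+1}\ge4Mg_{l+1}^2/S_{l+1}.$$
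Here we used the identity $g_l^{4/3}=\phi_l^{-2/3}g_l^2/S_l$.

Suppose $\phi_l\le\epsilon$ for a sufficiently large $l$. Then $u_l=\phi_lS_l^{1/2}$ is so small that $Mu_l\le1/2$ and $\phi_{l+1}\le2\epsilon$. Either $g_{l+1}\le g_l/2$, or the implication above gives $g_l-g_{l+1}\ge Mu_lg_l$. In both cases
$$g_{l+1}\le(1-Mu_l)g_l\le(1-u_l)^Mg_l.$$
In particular $\phi_{l+1}\le\phi_l$, so the argument repeats at every later index. Thus $g_j/S_j^M$ is eventually nonincreasing, and $S_j^{1-M}$ has bounded increments. It follows that $S_j\ge cj^{-1/(M-1)}$, which contradicts $S_j=O(j^{-\delta})$.

Next, (2), (4) and (6) give
$$g_{l+1}\le C(g_l-g_{l+1})+C\|h^{l+1}\|^3.\tag{7}$$
By Lemma II.5, $g_{l+1}\le\gamma g_l+CS_{l+1}^{3/2}$ for some $\gamma<1$. There are two cases.

**Case 1: $\liminf u_l>0$.** Then $S_l$ decays geometrically, and Lemma II.5 gives linear convergence.

**Case 2: $\liminf u_l=0$.** Choose $\eta>0$ with $\gamma':=\gamma(1-\eta)^{-3/2}<1$. For large $l$, the inequality $u_l\le\eta$ implies
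$$u_{l+1}\le\gamma'u_l+CS_{l+1}^{1/2}\le\eta,\qquad \phi_{l+1}\le\gamma'\phi_l+C.$$
Hence $\phi_l$ is also bounded above, and $S_{l+1}^{-1/2}-S_l^{-1/2}\asymp\phi_l\asymp1$. Therefore $S_l\asymp l^{-2}$, $g_l\asymp l^{-3}$ and $\|h^l\|=O(1/l)$.

Finally, sum (7) over $k$ consecutive indices to get
$$kg_{l+k}\le Cg_l+Ck\max_{l<j\le l+k}\|h^j\|^3.$$
For a large fixed $k$, this gives $\max_j\|h^j\|\ge c/l$. Since $\|\Delta^j\|=O(j^{-3/2})$ by (2), we conclude that $\|h^l\|\asymp1/l$. $\square$

**Remark II.7.** Lemma II.1 would need exponent $2/3$ to give the rate $1/l$, and that exponent can fail. Take $n=6$ and $x^*=(1,\dots,1)$. By the identity $6tz^2=(t+z)^3+(t-z)^3-2t^3$, there is a subspace $U$ with coordinates $(t,y,z)$ on which
$$\tfrac16\sum_i d_ih_i^3=-tz^2-zy^2.$$
Let $H$ be the orthogonal projector onto $U^\perp$, and put $A=(D+H)^{1/2}$ and $b=Ax^*+A^{-1}d$. Then $x^*$ is second-order stationary.

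Solving the critical equations along $U^\perp$ reduces $g$ to $-tz^2-zy^2$ plus terms of degree at least four. On the curve $(t,y,z)=(s^4,Ms^5,-M^2s^6/2)$, with $M$ large, we have $g\asymp s^{16}$ and $\nabla g=O(s^{11})$. So every KL exponent at $x^*$ is at least $11/16$.

### B. Further discussion on degenerate stationary points

Let $p\ge3$. A *$p$-arc* of an analytic function is an analytic curve $\gamma(t)$, with $\gamma'(0)\ne0$, along which the gradient is $O(t^{p-1})$. Along a $p$-arc the function changes by $\kappa t^p+O(t^{p+1})$. We call $\kappa$, which may be zero, the *coefficient* of the arc. Perturbing the curve by $O(t^{p-1})$ gives a $p$-arc with the same coefficient. Arcs of $g$ always start at $0$, and their velocity lies in $\ker H$.

We use the center manifold theorem together with its strong stable fibers.

**Lemma II.8** ([17, Sections 5 and 5A]). Let $T$ be a smooth local diffeomorphism fixing $0$. Let $V^c$ and $V^s$ be the spectral subspaces of $T'(0)$ for eigenvalues of modulus one and less than one, respectively. There is a locally invariant $C^1$ manifold $W$ through $0$, tangent to $V^c$. There is also a continuous map $\Sigma(\zeta,z)$, defined for small $\zeta\in W$ and $z\in V^s$, such that:

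1. $\Sigma(\zeta,z)=\zeta+z+o(\|z\|)$ as $(\zeta,z)\to0$;
2. $\|T^l\Sigma(\zeta,z)-T^l\zeta\|\le C\vartheta^l\|z\|$, with fixed $C$ and $\vartheta<1$, whenever the orbit of $\zeta$ stays sufficiently close to $0$.

**Lemma II.9.** Let $x^*>0$ be stationary. Assume that $\mu\nu_{\max}<1$, and that $\mu<1$ or $\mu<\min_ix_i^*$. If $\dim\ker H=1$ and $g$ has a $p$-arc with coefficient $\kappa>0$, then some sequence (1) satisfies $\|x^l-x^*\|\asymp l^{-1/(p-2)}$.

*Proof.* Either condition on $\mu$ gives $E\succ0$. Hence the equation
$$(Q-\mu^{-1}I)(h^+-h)=\nabla g(h^+)\tag{8}$$
defines an analytic map $h^+=T(h)$ near $0$. In terms of $x=x^*+h$, it reads
$$x_i^++\mu e^{-x_i^+}=\big(x-\mu A^\top(Ax-b)\big)_i.$$
If $\mu<1$, the proximal problem is strictly convex, so any positive solution is the proximal point. If $x_i^+>\mu$, the derivative of the scalar proximal objective on $(0,\infty)$ is convex and negative at $0^+$. Its only positive zero is then the proximal point. Thus (8) describes ISTA near $x^*$.

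The matrix $T'(0)=E^{-1}(\mu^{-1}I-Q)=I-E^{-1}H$ is diagonalizable with positive eigenvalues. Hence $V^c=\ker H=\mathbb Rv$, where $v=\gamma'(0)$ is the velocity of the arc.

Write points of $W$ as $h=\gamma(t)+z$ with $z\perp v$. Then $t$ parametrizes $W$, and $h^+-h=(t^+-t)(v+o(1))$. Expanding $\nabla g(h)$ first by (8) and then about $\gamma(t)$ gives
$$-(t^+-t)(Ev+o(1))=\nabla g(\gamma(t))+(H+o(1))z.$$
Since $H$ is invertible on $v^\perp$, we get $\|z\|=O(|t^+-t|+|t|^{p-1})$. Taking the inner product with $v$ now yields
$$t^+=t-\Big(\frac{p\kappa}{v^\top Ev}+o(1)\Big)t^{p-1},\qquad z=O(|t|^{p-1}).\tag{9}$$
Start from a small $t_0>0$. Then $t_l$ decreases to zero, and the increments of $t_l^{2-p}$ lie between two positive constants. Hence $\|h^l\|\asymp t_l\asymp l^{-1/(p-2)}$. $\square$

## III. Lower Bounds in Compressed Sensing

### A. The exact rate for two measurements

Let $A$ have columns $a_i\in\mathbb R^2$, and let $x^*$ be a critical point of
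$$\Gamma(x)=\tfrac12\|Ax-b\|^2+\sum_i(1-e^{-x_i}).$$
Then $\Gamma(x^*+h)-\Gamma(x^*)$ is the function $g$ in (3). Put $a=\sum_ia_i$ and $r^*=b-Ax^*$, so that $d_i=a_i^\top r^*$.

The function $f(s)=1-e^{-s}$ satisfies $f+f'=1$. For the residual $r=r^*-Ah$, this gives
$$g(h)+\sum_i\partial_ig(h)=\tfrac12\|r-a\|^2-\tfrac12\|r^*-a\|^2.\tag{10}$$
So the residual of a $p$-arc follows a circle centered at $a$. The next lemma finds a continuum of columns for which part of this circle is exactly critical.

**Lemma III.1.** Let $0<\varrho<\|a\|$ and $\mathcal C=\{r:\|r-a\|=\varrho,\ (r-a)^\top r<0\}$. There is a finite positive measure $\omega$ whose support is an infinite compact subset of a line missing the origin, such that:

1. $q^\top r>0$ for all $q\in{\rm supp}\,\omega$ and $r\in\mathcal C$;
2. $\int q\,d\omega(q)=a$;
3. $r-\int q\log(q^\top r)\,d\omega(q)$ is constant on $\mathcal C$.

*Proof.* Rotate so that $a=(\alpha,0)$ with $\alpha>0$, and let $\beta=\sqrt{\alpha^2-\varrho^2}$. The arc $\mathcal C$ is parametrized by
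$$r=s(t^2)\,(1,t),\qquad s(z)=\frac{\beta^2}{\alpha+\sqrt{\varrho^2-\beta^2z}},\qquad |t|<\varrho/\beta.$$
The function $U=s-\alpha\log s$ is holomorphic off $[\varrho^2/\beta^2,\infty)$. It is continuous up to each side of this cut and grows logarithmically. On the upper side, with $y=\sqrt{\beta^2z-\varrho^2}$, we have ${\rm Im}\,U=-\pi\Lambda$, where
$$\pi\Lambda=\alpha\arctan\frac y\alpha-\frac{\beta^2y}{\alpha^2+y^2},\qquad \pi\frac{d\Lambda}{dy}=\frac{\alpha^2\varrho^2+(\alpha^2+\beta^2)y^2}{(\alpha^2+y^2)^2}>0.$$
Thus $\Lambda$ increases strictly from $0$ to $\alpha/2$. Cauchy's formula and integration by parts give
$$U(z)-U(0)=-\int_{\varrho^2/\beta^2}^\infty\frac{z\Lambda(\zeta)\,d\zeta}{\zeta(\zeta-z)}=\int\log(1-z/\zeta)\,d\Lambda(\zeta).$$
Let $\omega$ be the sum of the images of $d\Lambda$ under the two maps $\zeta\mapsto(1,\pm\zeta^{-1/2})$. Properties 1 and 2 follow.

The last formula, with $z=t^2$, shows that the first component in property 3 is constant. The $t$-derivative of the whole vector has inner product $(r-a)^\top r'=0$ with $r$. Since $r_2\ne0$ for $t\ne0$, the second component is constant too. $\square$

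Suppose $(r^*-a)^\top r^*<0$. Then $\varrho=\|r^*-a\|$ satisfies $0<\varrho<\|a\|$, so Lemma III.1 applies. Fix a vector $u$ independent of $r^*$, and define two measures on $\mathbb R$:

- $\omega_*$ is the image of $(q^\top r^*)\,d\omega(q)$ under $q\mapsto q^\top u/q^\top r^*$. It has infinite compact support and depends only on $a,r^*,u$.
- $\omega_A$ places mass $d_i$ at $a_i^\top u/d_i$, for each $i$.

Put $\delta_j=\int\xi^j\,d(\omega_A-\omega_*)(\xi)$. Property 2 gives $\delta_0=\delta_1=0$.

**Lemma III.2.** Let $r^*\ne a$. Then $\dim\ker H\le1$, and the following hold.

(i) If $(r^*-a)^\top r^*\ge0$, then $g$ has no $5$-arc.

(ii) If $(r^*-a)^\top r^*<0$, then $g$ has a $p$-arc if and only if $\delta_j=0$ for all $j<p$. After a change of parameter, each such arc has coefficient $(-1)^p\delta_p/(p(p-1))$.

*Proof.* Let $B=I-AD^{-1}A^\top$. The map $v\mapsto Av$ embeds $\ker H$ in $\ker B$. Also $Br^*=r^*-a\ne0$. Since $B$ is a $2\times2$ matrix, $\dim\ker H\le1$. If equality holds, then $B$ is symmetric of rank one, so
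$$(r^*-a)^\top r^*\ne0,\qquad B=\frac{(r^*-a)(r^*-a)^\top}{(r^*-a)^\top r^*}.\tag{11}$$

Let
$$L(x,r)=r^\top(b-Ax)-\tfrac12\|r\|^2+\sum_i(1-e^{-x_i}).$$
Then $\Gamma=\max_rL$. For $r$ near $r^*$, the function $\Phi=\max_xL$ satisfies
$$\nabla\Phi(r)=b-r+\sum_ia_i\log(a_i^\top r),\qquad \nabla\Phi(r^*)=0,\qquad\nabla^2\Phi(r^*)=-B.$$

The substitutions $r=b-Ax$ and $x_i=-\log(a_i^\top r)$ carry $p$-arcs of $\Gamma$ to $p$-arcs of $\Phi$ and back, with the same coefficient. Indeed, in either direction $\nabla L=O(t^{p-1})$ along $(x(t),r(t))$. So both substitution formulas hold up to $O(t^{p-1})$, and both velocities are nonzero. Moreover, $\Gamma-L$ and $\Phi-L$ are $O(t^{2p-2})$.

(i) Suppose a $5$-arc exists, with velocity $v$. By (11), $B\succeq0$. Write $y=r-r^*$. Taylor expansion gives
$$\langle\nabla\Phi,y\rangle-3(\Phi-\Phi(r^*))=\tfrac12y^\top By+\tfrac1{12}\sum_id_i(a_i^\top y/d_i)^4+O(\|y\|^5).$$
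Along the arc, $a_i^\top y/d_i=-tv_i+O(t^2)$. The right side is therefore at least $ct^4$, while the left side is $O(t^5)$. This is a contradiction.

(ii) By (10), the residual of any $p$-arc can be moved onto $\mathcal C$ by a perturbation of size $O(t^{p-1})$. So it suffices to examine $\mathcal C$ itself. Its tangent at $r^*$ is not parallel to $r^*$. We may thus parametrize it as $r=\chi(t)(r^*+tu)$, with $\chi$ analytic and $\chi(0)=1$.

Substitute property 3 into $\nabla\Phi$. The terms containing $\log\chi$ cancel by property 2, leaving
$$r^{*\top}\nabla\Phi=\int\log(1+t\xi)\,d(\omega_A-\omega_*),\qquad u^\top\nabla\Phi=\int\xi\log(1+t\xi)\,d(\omega_A-\omega_*).$$
These are both $O(t^{p-1})$ exactly when $\delta_j=0$ for all $j<p$. In that case
$$\frac{d}{dt}\Phi(r(t))=\frac{(-1)^p\delta_p}{p-1}t^{p-1}+O(t^p),$$
which gives the coefficient. $\square$

**Theorem III.3.** Let $m=2$, $n\ge3$ and $\lambda,\sigma>0$.

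(i) For all $A$ and $b$, every sequence (1) satisfies $\|x^l-x^*\|=O(l^{-1/(2n-3)})$.

(ii) For each integer $N$ with $1\le N\le2n-3$, there are $A$ and $b$ such that, for every $\mu\in(0,\mu_{\max})$, some sequence (1) satisfies $\|x^l-x^*\|\asymp l^{-1/N}$.

*Proof.* (i) On the points near $x^*$ with a given sign pattern, $F$ agrees with a function $\Gamma$ having at most $n$ columns. Every subgradient of $F$ at such a point has norm at least $\|\nabla\Gamma\|$. By Lemma II.1, it suffices to show that each such $\Gamma$ has KL exponent $1-1/(2n-1)$ everywhere. This is clear at noncritical points and when $H$ is invertible. Two cases remain.

**Case 1: $r^*=a$.** Since $\nabla g=A^\top Ah-Dh+O(\|h\|^2)$, we have $\|h\|\le C(\|Ah\|+\|\nabla g\|)$. By (10), it follows that $\|h\|^2\le C(|g|+\|\nabla g\|)$. Applying (4) twice gives first $\|h\|^2\le C\|\nabla g\|$ and then $|g|\le C\|\nabla g\|^{3/2}$. So $2/3$ is a KL exponent.

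**Case 2: $r^*\ne a$ and $\dim\ker H=1$.** By the splitting lemma, there are analytic coordinates in which $g=R(t)+q(z)$, with $q$ a nondegenerate quadratic form. If $R$ has order $p\le2n-1$, then $1-1/p$ is a KL exponent.

Otherwise the curve $z=0$ is a $2n$-arc. As $2n\ge5$, we are in case (ii) of Lemma III.2, and $\delta_j=0$ for $j<2n$. Let $\Pi$ be a monic real polynomial of degree $n$ that vanishes at all atoms of $\omega_A$. Then
$$\delta_{2n}=\int\Pi^2\,d(\omega_A-\omega_*)=-\int\Pi^2\,d\omega_*<0.$$
Hence $R\le0$ near $0$. It follows that $g\le q(z)\le C\|\nabla g\|^2$, so $1/2$ is a KL exponent.

(ii) Put $p=N+2\le2n-1$, and take $a=(2,0)$, $r^*=(1,0)$ and $u=(0,1)$. The $n$-point Gauss rule for $\omega_*$ has distinct nodes $\xi_i$ and positive weights $d_i$. It matches the moments of orders $0,\dots,2n-1$.

Up to nonzero column factors, the Jacobian of these moments with respect to the weights and nodes is a confluent Vandermonde matrix. It is therefore invertible. We can thus perturb the rule so that $\delta_j=0$ for $j<p$ and $(-1)^p\delta_p>0$. Set
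$$a_i=d_i(1,\xi_i),\qquad x_i^*=-\log d_i,\qquad b=r^*+Ax^*.$$
Then $\sum_ia_i=a$, and $x^*$ is critical for $\Gamma$. By Lemma III.2, $g$ has a $p$-arc with positive coefficient, and $\dim\ker H=1$.

Now replace $(A,r^*,d)$ by $(\epsilon A,\epsilon r^*,\epsilon^2d)$ and redefine $x^*$ and $b$ by the same formulas. This multiplies $g$ by $\epsilon^2$. For small $\epsilon$ we have $\nu_{\max}<1/2$ and $\min_ix_i^*>2$. Since $\mu_{\max}<2$, Lemma II.9 applies to every admissible $\mu$. $\square$

### B. Slow convergence from the zero vector

Theorem III.3 (ii) chooses the initial point. With more measurements, we can prescribe $x^0=0$ and make $N$ quadratic in their number.

**Lemma III.4.** Let $k\ge3$ and $K=2k-3$. There are linear forms $\ell_j$ such that the polynomials
$$\xi_1=t,\qquad \xi_{j+1}=\xi_j^2+\ell_j(\xi_1,\dots,\xi_j)\quad(1\le j\le K)$$
have the following property. For each $2\le i\le k^2$, there is a quadratic form $\Theta_i$ such that $\Theta_i(\xi(t))$ has order exactly $i$ at $0$.

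*Proof.* Let $\varphi(t)=t+t^2$, and let $\varphi_j$ be its $j$th iterate, with $\varphi_0=t$. The operation $f\mapsto f\circ\varphi-f$ raises a positive vanishing order by exactly one. Applying it $j$ times to $t$ gives a polynomial $p_j$ of order $j+1$. This polynomial equals $\varphi_j$ plus a linear combination of earlier iterates.

Take
$$\xi_j=\varphi_{j-1}\quad(1\le j\le k-1),\qquad \xi_{k+j}=\varphi_j\circ p_{k-1}\quad(0\le j\le k-2).$$
These satisfy a recursion of the stated form. Their span contains $p_j$ for $j\le k-1$ and $p_j\circ p_{k-1}$ for $j\le k-2$. It therefore contains polynomials of orders $1,\dots,k$ and $2k,3k,\dots,(k-1)k$. Products of two of them give every order from $2$ to $k^2$. $\square$

**Theorem III.5.** Let $k\ge3$, $\min\{m,n\}\ge4k-5$, $\lambda,\sigma>0$ and $0<\mu<\sigma^2/\lambda$. For each integer $N$ with $1\le N\le k^2-2$, there are $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ such that $\mu<\mu_{\max}$ and the sequence (1) with $x^0=0$ satisfies
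$$\|x^l-x^*\|\asymp l^{-1/N}.$$

*Proof.* Appending zero rows and columns changes nothing, so let $m=n=2K+1=4k-5$. Put $p=N+2$. We treat $x^*$ as a parameter near $0$, with $d_i=e^{-x_i^*}$.

**Step 1: a family with $p$-arcs.** For $\xi\in\mathbb R^{K+1}$ and $y\in\mathbb R^K$, define the quadratic form
$$q_\theta=\sum_{j=1}^Ky_j\big(\ell_j(\xi)-\xi_{j+1}\big)+\tfrac12\Big(\sum_jy_j\Big)^2+\sum_{i=2}^p\theta_i\Theta_i(\xi).$$
Label the coordinates of $h$ as $h_0,h_1^\pm,\dots,h_K^\pm$, and label $d$ in the same way. For $\eta>0$, substitute
$$h_j^\pm=(d_j^\pm)^{-1/3}(\eta^3y_j\pm\eta^2\xi_j),\qquad h_0=-\eta^3\xi_{K+1},$$
and define $H$ by $\frac12h^\top Hh=\eta^7q_\theta$. By (3),
$$\eta^{-7}g=q_\theta+\sum_jy_j\xi_j^2+O(\eta).\tag{12}$$
This function is analytic in $(\xi,y,\theta,\eta,x^*)$, including at $\eta=0$. Its quadratic part is exactly $q_\theta$.

At $\theta=0$, the Hessian at the origin in the variables other than $t=\xi_1$ is
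$$\begin{pmatrix}0&J^\top\\J&\mathbf 1\mathbf 1^\top\end{pmatrix},$$
where $J$ is triangular with diagonal entries $-1$. This matrix is invertible. Solving the critical equations in those variables therefore gives a curve through $0$, analytic in $t$ and in the parameters.

Let $R(t;\theta,\eta,x^*)=O(t^2)$ be the value of (12) on this curve. The only gradient component that can be nonzero there is $\partial_tR$. At $\theta=0$ and $\eta=0$, the curve is $(\xi(t),0)$, and
$$R\equiv0,\qquad \partial R/\partial\theta_i=\Theta_i(\xi(t)).$$
By Lemma III.4, the Taylor coefficients of $R$ of orders $2,\dots,p$ have an invertible triangular Jacobian in $\theta$. The implicit function theorem gives an analytic $\theta(\eta,x^*)=O(\eta)$ for which
$$R=\eta t^p+O(t^{p+1}).$$
So for small $\eta>0$, the function $g$ has a $p$-arc with positive coefficient, depending analytically on $x^*$. The invertible block above shows that $\dim\ker H=1$.

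**Step 2: a positive stable direction.** At $x^*=0$,
$$\frac{h^\top Hh}{2\eta}=\tfrac12h_0(h_K^++h_K^-)+\tfrac18\Big(\sum_j(h_j^++h_j^-)\Big)^2+O(\eta)\|h\|^2.$$
Thus $H/\eta$ tends to a nonnegative irreducible matrix. By the Perron–Frobenius theorem and continuity, $H$ has a positive eigenvalue with a unit eigenvector $w>0$ when $\eta$ is small.

Fix such an $\eta$, so small that $Q=D+H$ satisfies $0\prec Q\prec\mu^{-1}I$ for $x^*$ near $0$. This is possible because $\mu<1$, and it implies $\mu<\mu_{\max}$. Set
$$A=Q^{1/2},\qquad b=Ax^*+A^{-1}d.$$
Let $T_{x^*}$ be the map defined by (8). Then $T_0'(0)=I-\frac{\mu}{1-\mu}H$, so $T_0'(0)w=\gamma_0w$ with $0<\gamma_0<1$.

**Step 3: placing the initial point at zero.** Apply Lemma II.8 to the map $(h,x^*)\mapsto(T_{x^*}(h),x^*)$ at $(0,0)$. Its center manifold $W$ is parametrized by $(t,x^*)$. The derivation of (9) is unchanged, with $v,H,E,\kappa$ evaluated at $x^*=0$ and every $o(1)$ taken as $(t,x^*)\to0$. Hence every orbit in $W$ with small $t>0$ and small $x^*$ has $h$-component of order $l^{-1/N}$.

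For small $\delta>0$ and $\|x^*\|\le2\delta$, let $\zeta(x^*)\in W$ have coordinates $(\delta^2,x^*)$. The map $\Sigma$ preserves the $x^*$-component, because that component is constant along orbits and the two orbits approach each other. So we may write
$$\Sigma\big(\zeta(x^*),(-\delta w,0)\big)=\big(h^0(x^*),x^*\big).$$
Here $h^0$ is continuous, and $h^0(x^*)=-\delta w+o(\delta)$ uniformly on the ball. Brouwer's theorem gives a point with $x^*=-h^0(x^*)$. It satisfies $x^*=\delta w+o(\delta)>0$.

For this point, put $h^l=T_{x^*}^l(h^0)$ and $x^l=x^*+h^l$. Then $x^0=0$. We also have
$$h^l=-\delta\gamma_0^lw+o(\delta)\quad\text{uniformly in }l.$$
For bounded $l$ this follows by linearization. For large $l$ it follows from $\|h^l\|\le C\vartheta^l\delta+O(\delta^2)$.

Therefore $x^l=\delta(1-\gamma_0^l)w+o(\delta)>0$ for all $l\ge1$. Since $\mu<1$, the proof of Lemma II.9 shows that $(x^l)$ is the ISTA sequence from zero. Finally, $h^l$ differs from the $h$-component of the orbit of $\zeta(x^*)$ by an exponentially small term. Hence $\|h^l\|\asymp l^{-1/N}$. $\square$

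## IV. Conclusion

The guarantee in [5] extends to every sensing matrix, with the same step sizes, if minimizers are replaced by stationary points. At second-order stationary limits, convergence is linear or of exact order $1/l$. At general limits, any power rate must depend on the size of the problem. For two measurements and $n\ge3$, the best possible guarantee is $O(l^{-1/(2n-3)})$.

The slow instances are specially constructed, and their columns are not normalized. For $N\ge2$ their limits are saddle points, by Theorem II.6. They restrict what can be proved for all data and say nothing about the random experiments in [5]. For $m\ge3$ we have not determined the exact worst-case order. In particular, it remains open whether the quadratic growth in Theorem III.5 is optimal when $n$ is proportional to $m$.
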